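# The Travelling Salesman Problem with Arbitrarily Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $V$ be a finite metric space with a family of subsets, called clusters, which may overlap and may be nested to any depth. The *clustered travelling salesman problem* (CTSP) asks for a shortest Hamiltonian cycle or path on which every cluster is consecutive. The best published approximation guarantee for arbitrary clusters is 4. We reduce CTSP, with an arbitrarily small loss, to a problem with a single level of clusters whose traversal costs are given by tables. This yields a deterministic 1.8992-approximation algorithm in every metric, which is slightly below even the guarantee of 1.9 reported for disjoint clusters. It also yields a polynomial-time approximation scheme for arbitrary clusters in metrics of fixed doubling dimension, including the Euclidean plane. A separate argument gives a constant guarantee for asymmetric distances satisfying the triangle inequality. As a by-product, we obtain an approximation scheme for vital core connectivity with overlapping cores, when the number of cores, the connectivity requirements and the doubling dimension are fixed.

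## 1 Introduction

Suppose that a set of centres is to be joined in a ring, and that certain groups of centres must each stay connected when all the centres outside the group fail. A group has this property exactly when it occupies consecutive positions on the ring. We study the cheapest such ring, with no restriction on the number of groups or on how they intersect.

The requirement comes from the *vital core connectivity problem* of Boyd and Cameron [12], in which one set of vertices must induce a sufficiently connected part of a survivable network. They treat several cores when the cores are disjoint and the network is a tree. Groups that are not disjoint arise naturally. A delivery route may have to finish each building, street and district before leaving it. A hierarchical clustering is displayed by ordering its leaves so that neighbours are similar and every cluster is an interval [6].

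Formally, an instance of the *clustered travelling salesman problem* (CTSP) consists of a finite metric space $(V,d)$ and a family of subsets of $V$, called *clusters*. We seek a shortest Hamiltonian cycle, or a shortest Hamiltonian path, on which the points of each cluster are consecutive. The order of the clusters and the points where they are entered and left are not prescribed. Feasibility can be tested in polynomial time [10], and we consider only feasible instances. With no clusters, the problem is the metric TSP, so it is NP-hard.

An *$\alpha$-approximation algorithm* runs in polynomial time and returns a solution of length at most $\alpha$ times the optimum. A *polynomial-time approximation scheme* (PTAS) provides a $(1+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.

We prove the following for both cycles and paths, and for arbitrary families of clusters.

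- CTSP has a deterministic 1.8992-approximation algorithm (Theorem 11).
- CTSP has a deterministic PTAS in metrics of fixed doubling dimension (Theorem 14).
- For asymmetric distances satisfying the triangle inequality, CTSP has a constant factor approximation algorithm (Theorem 16).

The obstacle is the depth of the nesting. Entering or leaving a cluster at the wrong point can cost as much as its diameter, and the diameters can add up to far more than the optimum. For $n$ equally spaced points on a line, with the dyadic intervals as clusters, the ratio is of order $\log n$. With the initial segments as clusters, it is of order $n$. Our main structural result, Theorem 7, removes this dependence. It shows that, at each level, we need only pay for the amount by which the parts of a cluster are together larger than the cluster itself. These differences telescope.

We now place the results among related problems.

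### CTSP and Disjoint Clusters

For disjoint clusters with free end points, Guttmann-Beck, Hassin, Khuller and Raghavachari [17] obtained a guarantee of 2.75. Guarantees of 2.17 and 1.9 were later reported by Bao and Liu [4] and by Bao, Liu, Yu and Li [5]. For clusters that need not be disjoint, Guttmann-Beck, Knaan and Stern [18] gave a 4-approximation algorithm for the path version. We know of no better published guarantee for arbitrary clusters, even in the plane, and of no constant guarantee for them under asymmetric distances.

Our algorithm combines a tree with a matching, following Christofides [14]. Fixing the two ends of a cluster in advance goes back to [17]. We mix this with a second treatment of a cluster, in proportions found by linear programming.

### CTSP and PQ-trees

Booth and Lueker [10] represent all feasible orders by a PQ-tree. Burkard, Deĭneko and Woeginger [13] optimize over these orders exactly, in time exponential in the largest number of children of a node. We do not bound that number.

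### CTSP and the Path TSP

Blum et al. [8] introduced dynamic programming over the spheres that an optimal path crosses only once. Traub, Vygen and Zenklusen [22] allowed a bounded number of crossings and a bounded depth of recursion, and thereby reduced the path TSP to the TSP. Section 2 builds on both ideas. It needs a finer error bound than theirs, since a loss of $\varepsilon$ times the length of the path cannot be afforded at every level.

### CTSP and Geometric Approximation Schemes

The TSP has a PTAS in Euclidean spaces of fixed dimension [3] and in doubling metrics [7]. For a single level we use a light spanner followed by contraction to bounded treewidth, as Klein [19] does in planar graphs. To find the contraction we repeatedly cut out a smallest dense ball, an idea of Bartal, Gottlieb and Krauthgamer [7].

The paper is organized as follows. Section 2 reduces CTSP to a single level. Section 3 treats general metrics. Section 4 treats doubling metrics and returns to vital cores. Section 5 treats asymmetric distances.

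We end the introduction with notation. Let $n=|V|$. Distances are rational, and until Section 5 they are symmetric and positive between distinct points. Euclidean distances may first be rounded up to multiples of a sufficiently small unit. We write $len(\cdot)$ for total length, $diam(C)$ for diameter, and $B(z,\rho)$ for the closed ball in $V$ with centre $z$ and radius $\rho$. A ball *splits* a set if the set has points both inside and outside it. Finally, $walk(u,v;A)$ is the length of a shortest walk from $u$ to $v$ through all the points of $A$.

## 2 Reducing Arbitrary Clusters to a Single Level

It suffices to approximate paths between all pairs of end points. Indeed, for the cycle version, fix a point $s$ and replace each cluster containing $s$ by its complement. The feasible cycles then consist of $s$ followed by a feasible order of $V\setminus\{s\}$.

A *PQ-tree* is a rooted ordered tree with leaf set $V$ whose internal nodes are labelled P or Q. Let $V_X$ be the set of leaves below a node $X$. An *admissible order* of $V_X$ is a concatenation of admissible orders of the children of $X$. At a P-node the children may be taken in any order. At a Q-node they must be taken in the given order or its reverse.

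**Theorem 1 (Booth and Lueker [10])** *For a feasible family of clusters, one can construct in polynomial time a PQ-tree whose admissible orders of $V$ are exactly the linear orders in which every cluster is consecutive.*

### 2.1 Jobs, Routes and Spans

Fix an integer $h\ge2$. For $u,v\in C\subseteq V$, define the *span*
$$sp(C;u,v)=\max\{walk(u,v;A): A\subseteq C,\ |A|\le h\}.$$
It can be computed in polynomial time, and it is at least $diam(C)$.

A *job* $J$ consists of a non-empty set $C_J\subseteq V$ and a symmetric table $\tau_J$ of non-negative costs on $C_J\times C_J$. A *visit* $(J,u,v)$ enters $J$ at $u$ and leaves it at $v$. A *route* from $s$ to $t$ is a sequence of visits $(J_1,u_1,v_1),\dots,(J_m,u_m,v_m)$, joined by the *links*
$$(s,u_1),\ (v_1,u_2),\ \dots,\ (v_m,t).$$
The empty route has the single link $(s,t)$. Visits and links are the *pieces* of the route, and we measure them in three ways.

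| Piece | Point set | $cost$ | $size$ | $spread$ |
|---|---|---|---|---|
| visit $(J,u,v)$ | $C_J$ | $\tau_J(u,v)$ | $sp(C_J;u,v)$ | $diam(C_J)$ |
| link $(x,y)$ | $\{x,y\}$ | $d(x,y)$ | $d(x,y)$ | $d(x,y)$ |

Each measure extends to routes by summation, and $spread\le size$. Merging two consecutive links increases none of them.

The single-level problem is to find a cheap closed route. A *circuit algorithm with overhead $\gamma$* receives a point $s$ and a set of jobs. In polynomial time it returns a route $R'$ from $s$ to $s$ that visits each job once and satisfies
$$cost(R')\le cost(R)+\gamma\,size(R) \tag{1}$$
for every such route $R$.

**Lemma 2** *Let $R$ be a route from $s$ to $t$, and let $C$ be the union of the point sets of its pieces. Then $spread(R)\ge diam(C)$ and $size(R)\ge sp(C;s,t)$.*

**Proof:** Consecutive pieces share a point, which gives the first inequality. For the second, let $A$ attain the span of $C$, and assign each point of $A$ to one piece containing it. Replace each piece by a shortest walk between its ends through the points assigned to it. This walk stays in the point set of the piece, and its length is at most the size of the piece. The concatenation, which we call the *expanded walk*, goes from $s$ to $t$ through $A$. ■

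### 2.2 A Dynamic Program for One Level

Assume that a circuit algorithm with constant overhead $\gamma\ge0$ is available. We strengthen (1) so that the span of the whole instance is subtracted from the error term.

A *basic set* of jobs is either a single job or a set $\{J:C_J\subseteq B(z,\rho)\}$. A set of jobs is *$k$-definable* if it is a Boolean combination of at most $k$ basic sets. There are at most $n^2$ distinct balls, so for fixed $k$ the $k$-definable sets can be listed in polynomial time.

Let $K$ be a constant, to be chosen later. A *state* $(\mathcal K,\Pi)$ consists of a non-empty $K$-definable set $\mathcal K$ and a non-empty list $\Pi$ of at most $K$ ordered pairs of points. A *solution* of the state has one route for each pair, and these routes together visit exactly the jobs of $\mathcal K$, each once.

**Algorithm R**

Input: A non-empty set $\mathcal J$ of jobs and points $s,t$.

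Process the states in order of increasing $|\mathcal K|$. For each state, store the cheapest of the following solutions.

R1. If $|\mathcal K|=1$, consider all solutions.

R2. For each pair $(s',t')$ of $\Pi$, run the circuit algorithm on $s'$ and $\mathcal K$, and redirect the last link to $t'$. Give the other pairs empty routes.

R3. For any two states whose job sets partition $\mathcal K$, take their stored routes. Distribute these among the pairs of $\Pi$ in every possible way and order, and concatenate their sequences of visits.

Return the solution stored for $\mathcal J$ and the single pair $(s,t)$.

The algorithm runs in polynomial time for fixed $K$. For the analysis, fix a reference route $R$ through $\mathcal J$ whose first visit enters at $s$ and whose last visit leaves at $t$.

A *run* of $\mathcal K\subseteq\mathcal J$ is a maximal block of consecutive visits of $R$ to jobs of $\mathcal K$. We regard it as a route from its own first point to its own last point. The *pieces of $\mathcal K$* are the visits and links within its runs, and they define $cost(\mathcal K)$, $size(\mathcal K)$ and $spread(\mathcal K)$.

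Call $\mathcal K$ *$k$-simple* if it is $k$-definable and has at most $k$ runs. A non-empty $K$-simple set, with the ends of its runs, is a state. Let $loss(\mathcal K)$ be the cost stored for this state minus $cost(\mathcal K)$.

**Lemma 3** *A single job has loss at most 0. If a $K$-simple set $\mathcal K$ is partitioned into two non-empty $K$-simple sets $\mathcal K_1,\mathcal K_2$, then $loss(\mathcal K)\le loss(\mathcal K_1)+loss(\mathcal K_2)$.*

**Proof:** The first statement follows from R1. Each run of $\mathcal K$ consists of runs of $\mathcal K_1$ and $\mathcal K_2$ joined by links of $R$. Rule R3 tries this arrangement, and the triangle inequality gives the second statement. ■

We will partition $\mathcal J$ by repeatedly dividing a part in two. At any stage, a piece of $R$ is *live* if it is a piece of a part with at least two jobs, and *dead* otherwise. Dead pieces stay dead, and we will incur no loss on them. The next lemma describes the *sweep* of a part around a point $z$ with threshold $M$.

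**Lemma 4** *Let $\mathcal K$ be $k$-simple, let $z\in V$, and let $M\ge1$ be an integer. Call $\rho\ge0$ crowded if $B(z,\rho)$ splits more than $M$ pieces of $\mathcal K$. The crowded radii have measure at most $spread(\mathcal K)/M$. Moreover, by divisions that create only $(2k+6M)$-simple sets, $\mathcal K$ can be partitioned so that every piece of $\mathcal K$ that is split at an uncrowded radius is dead.*

**Proof:** The radii at which a given piece is split form an interval whose length is at most the spread of the piece. This gives the bound on the measure.

Let $B_1\subset\dots\subset B_q=V$ be the distinct balls around $z$ with uncrowded radii. Let $I_i$ consist of the jobs of $\mathcal K$ contained in $B_i$, and let $N_i$ consist of those split by $B_i$. Thus $|N_i|\le M$. Put $U_i=I_i\cup N_i$, and let all sets with index 0 be empty.

Consider a run of $I_i$ that does not begin a run of $\mathcal K$. The preceding job is either split by $B_i$ or disjoint from it. In the second case the preceding link is split. Hence $I_i$ has at most $k+M$ runs.

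Form an increasing chain from $\emptyset$ to $U_q=\mathcal K$ as follows. From $U_{i-1}$ pass to $U_{i-1}\cup I_i=I_i\cup N_{i-1}$. Then add the remaining jobs of $N_i$ one at a time, to reach $U_i$. Each member of the chain is some $I_i$ together with at most $2M$ jobs, so it is $(k+3M)$-simple. The difference of two members is therefore $(2k+6M)$-simple.

Detach the non-empty successive differences, starting at the top of the chain. Each resulting part is a single job or a set $I_i\setminus U_{i-1}$. All the points of the latter lie in $B_i\setminus B_{i-1}$, so no $B_j$ splits any of its pieces. ■

For a set $\mathcal K$ with runs $R_1,\dots,R_p$, let $s_j$ be the first point of $R_j$. Let $\rho_j$ be the largest distance from $s_j$ to a point of a job of $R_j$, and put $rad(\mathcal K)=\sum_j\rho_j$. By Lemma 2, $rad(\mathcal K)\le size(\mathcal K)$.

**Lemma 5** *If $\mathcal K$ is $k$-simple and $K\ge2k$, then*
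$$loss(\mathcal K)\le\gamma\,size(\mathcal K)+(4+3\gamma)\,rad(\mathcal K).$$

**Proof:** Form a digraph on the runs, with an arc from $R_j$ to $R_{j'}$ if $B(s_j,\rho_j)$ contains the point set of some job of $R_{j'}$.

Take a strong component with no outgoing arc. Its jobs are exactly the jobs of $\mathcal K$ contained in one of its balls $B(s_j,\rho_j)$. Detach these jobs and repeat on the remaining runs. Every set created is a union of runs of $\mathcal K$ and is $(k+p)$-definable, so it is $2k$-simple. By Lemma 3, we may therefore assume that the digraph is strongly connected.

Close each run $R_j$ by a link back to $s_j$, of length at most $\rho_j$. Choose a spanning arborescence directed towards $R_1$. If its arc out of $R_j$ goes to $R_{j'}$, then some visit of $R_{j'}$ enters within distance $\rho_j$ of $s_j$. Splice the closed route of $R_j$ in before that visit, using two links of length at most $\rho_j$.

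We obtain a closed route at $s_1$ through all of $\mathcal K$. Its cost and size exceed those of $\mathcal K$ by at most $3\,rad(\mathcal K)$. Apply (1) to this route. Rule R2 adds at most the distances between the ends of the runs, which total at most $rad(\mathcal K)$. ■

**Proposition 6** *For every $\varepsilon>0$ there is a constant $K=K(h,\gamma,\varepsilon)$ with the following property. Let $C$ be the union of the point sets of the jobs. For every reference route $R$, Algorithm R returns a route of cost at most*
$$cost(R)+(\gamma+\varepsilon)\big(size(R)-sp(C;s,t)\big)+\varepsilon\big(spread(R)-diam(C)\big). \tag{2}$$

**Proof:** Put $Y=size(R)-sp(C;s,t)$ and $Y_0=spread(R)-diam(C)$. Both are non-negative by Lemma 2. We partition $\mathcal J$ in three stages.

*Stage 1: Reducing the live spread.* Sweep $\mathcal J$ with threshold 1 around one end $z$ of a diameter of $C$. For every $\rho\in[0,diam(C))$, the ball $B(z,\rho)$ splits at least one piece. The integral over $\rho$ of the number of split pieces is at most $diam(C)+Y_0$. Hence the crowded radii have measure at most $Y_0$.

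Every other radius below $diam(C)$ splits a piece that is now dead. The dead pieces therefore have total spread at least $diam(C)-Y_0$. The live pieces have total spread at most $2Y_0$.

*Stage 2: Reducing the live size.* Take the expanded walk of Lemma 2. Let $s=z_0,z_1,\dots,z_p,z_{p+1}=t$ list its ends and the points of $A$ in order along it. Then $p\le h$ and
$$\sum_{i=0}^{p}d(z_i,z_{i+1})\ge sp(C;s,t).$$
For $i=0,\dots,p$ in turn, sweep every part with at least two jobs around $z_i$, with threshold
$$M_0=\lceil 2(h+1)(\gamma+\varepsilon)/\varepsilon\rceil.$$
By Lemma 4 and Stage 1, the radii at which a ball around $z_i$ splits a piece that is still live have measure at most $2Y_0/M_0$.

The section of the expanded walk from $z_i$ to $z_{i+1}$ leaves $B(z_i,\rho)$ for every $\rho<d(z_i,z_{i+1})$. A step that leaves this ball belongs to a piece split by it. Thus the steps of this section that belong to dead pieces have total length at least $d(z_i,z_{i+1})-2Y_0/M_0$.

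The sections share no steps, and the steps of a piece have total length at most its size. Hence the total size $L$ of the live pieces satisfies
$$L\le Y+2(h+1)Y_0/M_0. \tag{3}$$

*Stage 3: Making the radii small.* Let $\delta=\min\{1,\varepsilon/(8+6\gamma)\}$. Call a part $\mathcal K$ with at least two jobs *wide* if $rad(\mathcal K)>\delta\,size(\mathcal K)$.

Suppose that all parts are $k$-simple. In one round we treat every wide part $\mathcal K$ as follows. For each first point $s_j$ of a run of $\mathcal K$ in turn, sweep all the current subparts of $\mathcal K$ around $s_j$, with threshold $M=\lceil2k/\delta\rceil$.

Every ball $B(s_j,\rho)$ with $\rho<\rho_j$ splits a piece of the run $R_j$. By Lemma 4, the pieces of $R_j$ that die in this round have total spread at least $\rho_j-size(\mathcal K)/M$. Summing over the at most $k$ runs, at least a $\delta/2$ fraction of the size of $\mathcal K$ dies.

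Parts that are not wide are left alone. After $i$ rounds, the wide parts therefore have total size at most $(1-\delta/2)^iL$. Stop when $(1-\delta/2)^i\le\delta$. The sum of $rad(\mathcal K)$ over all parts with at least two jobs is then at most $2\delta L$.

The number of successive sweeps and their thresholds are bounded in terms of $h,\gamma,\varepsilon$. So all the sets created are $k^*$-simple for a constant $k^*$, and we take $K=2k^*$. Lemmas 3 and 5, followed by (3), give
$$loss(\mathcal J)\le\gamma L+(4+3\gamma)\,2\delta L\le(\gamma+\varepsilon)L\le(\gamma+\varepsilon)Y+\varepsilon Y_0.$$
This is (2). ■

### 2.3 From One Level to Arbitrary Clusters

For each node $X$ of the PQ-tree and all $u,v\in V_X$, we store an admissible order of $V_X$. Let $\tau_X(u,v)$ be the length of the walk that starts at $u$, follows this order, and ends at $v$. The order itself need not start at $u$ or end at $v$. In this way $X$ becomes a job $(V_X,\tau_X)$.

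**Algorithm CTSP**

Input: A metric space and a PQ-tree.

1. At each leaf $v$, store the one-point order, with $\tau_v(v,v)=0$.

2. Process the internal nodes $X$ from the leaves upwards. For all $u,v\in V_X$, find a route from $u$ to $v$ through the children of $X$. At a P-node, use Algorithm R. At a Q-node, find a cheapest route in each of the two permitted orders by a shortest path computation, and keep the better one.

3. Store the concatenation of the orders stored for the visits of this route. Make $\tau_X$ symmetric by keeping the better of the order for $(u,v)$ and the reverse of the order for $(v,u)$.

4. At the root, return a stored order minimizing $\tau(u,v)$. In the cycle version, minimize $d(s,u)+\tau(u,v)+d(v,s)$ instead, and add the fixed point $s$.

**Theorem 7 (Reduction to a Single Level)** *Suppose that, for some fixed $h\ge2$, a class of metrics has a circuit algorithm with constant overhead $\gamma$. Then for every fixed $\varepsilon>0$, CTSP with arbitrary clusters has a $(1+\gamma+2\varepsilon)$-approximation algorithm on that class.*

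**Proof:** Algorithm CTSP runs in polynomial time and stores only admissible orders. We claim that, for every node $X$ and every admissible order $P$ of $V_X$ that starts at $u$ and ends at $v$,
$$\tau_X(u,v)\le len(P)+(\gamma+\varepsilon)\big(len(P)-sp(V_X;u,v)\big)+\varepsilon\big(len(P)-diam(V_X)\big). \tag{4}$$

At a leaf, both sides are zero. At an internal node, $P$ is a concatenation of admissible orders of the children, and their ends define a reference route $R$. Summing (4) over the children and adding the links gives
$$cost(R)\le len(P)+(\gamma+\varepsilon)\big(len(P)-size(R)\big)+\varepsilon\big(len(P)-spread(R)\big).$$

The route found in Step 2 has cost at most (2). At a P-node this is Proposition 6, and at a Q-node it follows from optimality and Lemma 2. By the triangle inequality, $\tau_X(u,v)$ is at most the cost of that route. Substituting the last display into (2) cancels $size(R)$ and $spread(R)$, and proves (4).

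Applying (4) at the root to an optimal order proves the theorem. ■

## 3 The Clustered Problem in General Metrics

We now construct a circuit algorithm with overhead $0.8991$. Throughout this section, $h=10^5$.

### 3.1 Preliminary Results

A job $(C,\tau)$ will be treated according to one of two kinds of *option*.

- A *fixed pair* $(a,b)\in C\times C$ prescribes the ends of its visit.
- A *hub* is a function $r:C\to[0,diam(C)]$ with $r(x)+r(y)\ge d(x,y)$ for all $x,y\in C$. It represents an auxiliary point joined to each $x\in C$ by an edge of length $r(x)$.

Suppose that a reference route enters the job at $u$ and leaves it at $v$. The *charge* of a fixed pair $(a,b)$ is
$$\tau(a,b)+d(u,\{a,b\})+d(v,\{a,b\})+\tfrac12\,walk(u,v;\{a,b\}), \tag{5}$$
and the charge of a hub $r$ is
$$\tau(u,v)+\tfrac32\big(r(u)+r(v)\big). \tag{6}$$
We need a random option whose expected charge is small for every $(u,v)$.

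The walk in (5) has length at most $sp(C;u,v)$. This bound alone would give overhead $9/10$, already for $h=2$. The following lemma improves on it slightly.

**Lemma 8** *Let $|C|\ge2$, and let $(u,v)$ and $(a,b)$ be independent, identically distributed pairs in $C\times C$. Put $S=\mathbb E\,sp(C;u,v)$ and $D=\mathbb E\,d(u,v)$. Then*
$$\mathbb E\,walk(u,v;\{a,b\})\le S-\frac{(S-D)^3}{20S^2}+10^{-4}S.$$

**Proof:** Scale the metric so that the smallest span of $C$, over all pairs of ends, is 1. Then $S\ge1$ and $diam(C)\le1$, and every span of $C$ is at most 3.

Let $\theta=1/(h-1)$, and let $N\subseteq C$ be a maximal set with pairwise distances greater than $\theta$. A walk through $h$ points of $N$ would have length greater than 1. Hence $|N|<h$, and some walk of length at most 1 visits all of $N$. For $p\in C$, let $x_p\in[0,1]$ be the position on this walk of a nearest point of $N$. Then
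$$d(p,p')\le|x_p-x_{p'}|+2\theta\qquad\text{for all }p,p'\in C.$$

Associate with $(u,v)$ the point and the number
$$c=(x_u+x_v,\ |x_u-x_v|)\in[0,2]\times[0,1],\qquad y=sp(C;u,v)-d(u,v)\in[0,3].$$
Define $c'$ and $y'$ from $(a,b)$ in the same way. If the ends are named so that $x_u\le x_v$ and $x_a\le x_b$, then $|x_u-x_a|+|x_v-x_b|=\|c-c'\|_\infty$. Thus
$$walk(u,v;\{a,b\})\le d(a,b)+\|c-c'\|_\infty+4\theta.$$

Let $g=sp(C;u,v)-walk(u,v;\{a,b\})$, and define $g'$ by exchanging the two pairs. Both are non-negative, and they have the same expectation. The last inequality gives
$$\frac{g+g'}2+4\theta\ \ge\ \max\Big\{0,\ \frac{y+y'}2-\|c-c'\|_\infty\Big\}. \tag{7}$$

Let $f$ be $y^{-1/2}$ times the indicator function of the axis-parallel square with centre $c$ and side $y$, with $f=0$ if $y=0$. Define $f'$ likewise. If the two squares meet, their intersection is a rectangle. One of its sides is at most the right side of (7), and the other is at most $\min\{y,y'\}\le\sqrt{yy'}$. So the right side of (7) is at least $\int ff'$.

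All the squares lie in one rectangle of area $5\cdot4=20$. By independence and the inequalities of Cauchy–Schwarz and Jensen,
$$\mathbb E\,g+4\theta\ \ge\ \int(\mathbb E f)^2\ \ge\ \frac{(\mathbb E\,y^{3/2})^2}{20}\ \ge\ \frac{(S-D)^3}{20}.$$
Since $S\ge1$ and $4\theta<10^{-4}$, the lemma follows. ■

**Lemma 9** *For every job $(C,\tau)$, one can compute in polynomial time a distribution on the fixed pairs and one hub such that, for all $u,v\in C$, the expected charge is at most $\tau(u,v)+0.8991\,sp(C;u,v)$.*

**Proof:** The case $|C|=1$ is trivial. Let $p_{ab}$ be the probability of the pair $(a,b)$, and let $p_0$ be that of the hub $r$. In the variables $p_{ab}$, $p_0$ and $p_0r(x)$, the possible choices form a polytope, and the expected charge for each $(u,v)$ is linear. So a suitable distribution can be found by linear programming if one exists.

By the minimax theorem, it suffices to meet the bound on average when $(u,v)$ is drawn from a known distribution $\mu$. Define $S$ and $D$ as in Lemma 8, and let $\pi$ be the distribution of a uniformly chosen end of $(u,v)$. Let $T$ be the maximum of $\mathbb E\,d(x,y)$ over all joint distributions of $(x,y)$ with both marginals equal to $\pi$. Then $D\le T\le diam(C)\le S$. Put $\xi=T/S$.

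*Case 1: $\xi\le0.5994$.* By duality for the transportation problem, there are functions $r_1,r_2$ with $r_1(x)+r_2(y)\ge d(x,y)$ and $\mathbb E_\pi(r_1+r_2)=T$. Their average $r$ satisfies $r(x)+r(y)\ge d(x,y)$, and in particular $r\ge0$. After truncation at $diam(C)$, it is a hub with $\mathbb E\,(r(u)+r(v))\le T$. Its expected charge is at most
$$\mathbb E\,\tau(u,v)+\tfrac32T\le\mathbb E\,\tau(u,v)+0.8991\,S.$$

*Case 2: $\xi>0.5994$.* Draw the fixed pair $(a,b)$ independently from $\mu$, so that $\mathbb E\,\tau(a,b)=\mathbb E\,\tau(u,v)$. For all $x,y\in C$,
$$d(x,\{a,b\})+d(x,y)+d(y,\{a,b\})\le walk(a,b;\{x,y\})\le sp(C;a,b).$$
Draw $(x,y)$, independently of $(a,b)$, from a distribution attaining $T$. As both its marginals are $\pi$,
$$\mathbb E\big[d(u,\{a,b\})+d(v,\{a,b\})\big]=\mathbb E\big[d(x,\{a,b\})+d(y,\{a,b\})\big]\le S-T.$$
By Lemma 8 and $D\le T$, the expected charge exceeds $\mathbb E\,\tau(u,v)$ by at most
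$$\Big(\frac32-\xi-\frac{(1-\xi)^3}{40}+0.00005\Big)S.$$
The coefficient decreases on $[0,1]$, and at $\xi=0.5994$ it is less than $0.8991$. ■

### 3.2 The Approximation Algorithm

Suppose that an option has been chosen for every job. Add an auxiliary point for each hub, and extend $d$ by shortest paths. Since $r(x)+r(y)\ge d(x,y)$, distances within $V$ do not change. The *contacts* $Z_J$ of a job are the two points of its fixed pair, or its one auxiliary point. We also put $Z_s=\{s\}$.

**Algorithm T**

Input: A point $s$, a set of jobs, and an option for each job.

T1. Form a digraph on the jobs and $s$, with an arc from each job $J$ to every other node $J'$. If $J$ has the fixed pair $(a,b)$, the arc costs $\tau_J(a,b)+d(Z_J,Z_{J'})$. If $J$ has the hub $r$, it costs
$$\min_{a,b\in C_J}\ r(a)+\tau_J(a,b)+d(b,Z_{J'}).$$
Find a minimum cost spanning arborescence directed towards $s$.

T2. Build a multigraph from the chosen arcs, using separate copies of points that occur more than once. For a fixed pair, add a *job edge* $ab$ and a shortest edge between $Z_J$ and $Z_{J'}$. For a hub, add a path from the auxiliary point to $a$, along a job edge $ab$, and on to a nearest point of $Z_{J'}$.

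T3. Add a minimum length perfect matching on the vertices of odd degree.

T4. Follow an Euler tour from $s$, and return the route whose visits are its job edges.

**Proposition 10** *Every metric has a deterministic circuit algorithm with overhead $0.8991$.*

**Proof:** The multigraph of T2 is connected and has one job edge for each job. Since the tables are symmetric, T4 returns a route whose cost is at most that of the arborescence and the matching together.

Fix any route $R$ from $s$ to $s$ through the jobs, and let $\Lambda$ be the total length of its links. One arborescence sends each job to its successor on $R$, and the last job to $s$. We bound each of its arcs by passing through the corresponding link of $R$. Its cost is then at most $\Lambda$ plus, for each visit $(J,u,v)$ of $R$, the amount

- $\tau_J(a,b)+d(u,\{a,b\})+d(v,\{a,b\})$, if $J$ has the fixed pair $(a,b)$;
- $\tau_J(u,v)+2r(u)$, if $J$ has the hub $r$.

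Reversing $R$ gives the same bound with $2r(v)$ in place of $2r(u)$. The minimum arborescence costs at most the average of the two bounds.

Only contacts can have odd degree, since the points $a,b$ of a job with a hub have degree two. A closed walk through all the contacts is obtained from $R$ by replacing each visit by a walk of length $walk(u,v;\{a,b\})$ or $r(u)+r(v)$, according to its option. The matching costs at most half the length of this closed walk.

Hence the output costs at most $\frac32\Lambda$ plus the sum of the charges (5) and (6). If the options are drawn as in Lemma 9, the expectation of this bound is at most $cost(R)+0.8991\,size(R)$.

No independence between jobs was used. We may therefore draw all the options from one uniform number in $[0,1]$. This gives only polynomially many outcomes, and we run Algorithm T on each and keep the cheapest route. ■

**Theorem 11 (Approximation Guarantee in General Metrics)** *Metric CTSP with arbitrary clusters has a deterministic 1.8992-approximation algorithm, for both cycles and paths.*

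**Proof:** Apply Theorem 7 to Proposition 10, with $\varepsilon=0.00005$. ■

The theorem also covers paths with prescribed distinct ends $s$ and $t$, by adding the clusters $V\setminus\{s\}$ and $V\setminus\{t\}$.

## 4 The Special Case of Doubling Metrics

In this section, every ball of radius $2\ell$ can be covered by $\lambda$ balls of radius $\ell$, for a fixed integer $\lambda$. This is what is meant by fixed doubling dimension. Subsets of $V$ then have the same property with $\lambda^2$ in place of $\lambda$.

### 4.1 Preliminary Results

A *$(1+\eta)$-spanner* on $Z\subseteq V$ is a graph on $Z$ in which any two points $x,y$ are joined by a path of length at most $(1+\eta)d(x,y)$.

**Theorem 12 (Borradaile, Le and Wulff-Nilsen [11], Theorem 1)** *For fixed doubling dimension and fixed $\eta>0$, the greedy $(1+\eta)$-spanner, which can be computed in polynomial time, has length at most a constant times that of a minimum spanning tree.*

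We also use the following standard consequence of the recursive construction of tree decompositions (see [20]). Suppose that, for every set $W$ of $m$ vertices of a graph, one can delete at most $k$ vertices so that each remaining component has fewer than $m-k$ vertices of $W$. Then the treewidth is less than $m+k$. For bounded treewidth, an optimal tree decomposition can be found in polynomial time [9].

**Lemma 13** *Fix $\lambda$ and $\delta>0$. Given a graph $\Gamma$ on $Z\subseteq V$, one can find in polynomial time a forest $F$ on $Z$, not necessarily contained in $\Gamma$, with $len(F)\le\delta\,len(\Gamma)$ and the following property. The graph $\Gamma/F$, obtained by identifying the vertices of each component of $F$, has treewidth bounded in terms of $\lambda$ and $\delta$.*

**Proof:** We work with families of disjoint subsets of $Z$, called *classes*. Two classes are adjacent if an edge of $\Gamma$ joins them. Let $w(X)$ be the diameter of the set consisting of $X$ and its neighbours in $\Gamma$. For $p\in V$ and $\ell$ an integer power of two, the *density* of a family at $(p,\ell)$ is
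$$\sum_{X:\,d(p,X)\le\ell}\min\{1,w(X)/\ell\}.$$

*Separators.* Suppose that all densities at scale $\ell/2$ are at most an integer $Q\ge1$. Covering $B(p,2\ell)$ by $\lambda^2$ balls of radius $\ell/2$ gives
$$\sum_{X:\,d(p,X)\le2\ell}\min\{1,w(X)/\ell\}\le\lambda^2Q. \tag{8}$$
For $\rho\in[\ell,2\ell]$, call $X$ *inner* if $d(p,X)+w(X)\le\rho$, *outer* if $d(p,X)>\rho$, and *boundary* otherwise. An inner class and its neighbours lie in $B(p,\rho)$, so no inner class is adjacent to an outer one. For uniformly random $\rho$, the expected number of boundary classes is at most the left side of (8). Hence some $\rho$ gives at most $\lambda^2Q$ boundary classes.

*Bounded density implies bounded treewidth.* Suppose that all densities at all scales are at most $Q$. Put $k=\lambda^2Q$ and $m=2\lambda^2(k+1)$. Given $m$ classes, mark one point in each. Take the least scale $\ell$ at which some ball $B(p,\ell)$ contains at least $k+1$ marked points. By minimality, $B(p,2\ell)$ contains at most $\lambda^2k<m-k$ of them. For the separator above, fewer than $m-k$ of the given classes are inner, and fewer than $m-k$ are outer. So the adjacency graph of the family has treewidth less than $m+k$.

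*Construction.* Choose an integer $i\ge0$ with $4\lambda^22^{-i}\le\delta/16$, and then an integer $Q\ge12$ with $4\lambda^i\le\delta Q/16$. Start with all the singletons as *active* classes. Their total $w$-value is at most $4\,len(\Gamma)$.

While the active family has density greater than $Q$ at some $(p,\ell)$, take such a pair with $\ell$ least. A least scale exists, because densities at very small scales are at most 1. Choose $\rho$ giving at most $\lambda^2Q$ boundary classes, and pick a point of $B(p,2\ell)$ in each of them. Add a minimum spanning tree of these points to $F$. Merge the boundary classes, if there are any, into one active class, and *retire* the inner classes.

Each step reduces the number of active classes, and only polynomially many scales need to be examined. So the construction takes polynomial time.

*Length.* Covering $B(p,2\ell)$ by $\lambda^i$ balls of radius $2^{1-i}\ell$ shows that the new tree has length at most
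$$4\ell\,(\lambda^i+2^{-i}\lambda^2Q)\le\delta Q\ell/8.$$
The inner and boundary classes satisfy $\sum\min\{w(X),\ell\}>Q\ell$. The $w$-value of the merged class is at most $4\ell$ plus the two largest $w$-values of its constituents. So the total active $w$-value drops by at least $(Q-6)\ell\ge Q\ell/2$. Summing over the steps gives $len(F)\le\delta\,len(\Gamma)$.

*Treewidth.* The classes retired in one step have density at most $Q$ at scales below $\ell$. Each has $w(X)\le2\ell$, so by (8) they have density at most $2\lambda^2Q$ at all other scales. They therefore induce a graph of bounded treewidth, as does the final active family.

The retired classes and the final active classes are the vertices of $\Gamma/F$. Every edge from a class retired in a given step to a class that outlasts this step ends at one vertex of $\Gamma/F$, namely the one containing the merged class. Adding the retired families in reverse order thus attaches graphs of bounded treewidth at single vertices. This keeps the treewidth bounded. ■

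### 4.2 The Approximation Scheme

**Theorem 14** *In metrics of fixed doubling dimension, CTSP with arbitrary clusters has a deterministic PTAS, for both cycles and paths.*

**Proof:** By Theorem 7, it suffices to give a circuit algorithm with overhead $7\eta$ for every fixed $\eta\in(0,\frac12]$. We take $h=2$. Let $R$ be any route from $s$ to $s$ through the jobs.

For each job, choose greedily a set $N_J\subseteq C_J$ such that every point of $C_J$ is within $\eta\,diam(C_J)$ of $N_J$. By the doubling property, $|N_J|$ is bounded by a constant. For $a,b\in N_J$, put
$$\tau'_J(a,b)=\min_{u,v\in C_J}\ d(a,u)+\tau_J(u,v)+d(v,b).$$
A route through the jobs $(N_J,\tau'_J)$ gives a route through the original jobs at no greater cost. Conversely, moving the ends of the visits of $R$ to nearest points of the sets $N_J$ gives a route $R'$ with
$$cost(R')\le cost(R)+4\eta\,size(R).$$
The links of $R'$ have total length at most $size(R)$.

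Let $Z$ consist of $s$ and all the sets $N_J$. The links of $R'$, with a star on each $N_J$, connect $Z$ at length $O(size(R))$. Let $\Gamma$ be the greedy $(1+\eta)$-spanner on $Z$, together with a clique on each $N_J$. By Theorem 12, $len(\Gamma)\le c\,size(R)$ for a constant $c=c(\lambda,\eta)$. Apply Lemma 13 with $\delta=\eta/c$.

In $\Gamma/F$, find a cheapest choice of one job edge $ab$, with $a,b\in N_J$ and cost $\tau'_J(a,b)$, for each job, and of at most two copies of each spanner edge. We require all degrees to be even. We also require all chosen edges, including loops, to lie in the component of $s$.

This problem is solved exactly by dynamic programming on a tree decomposition. A state records which vertices of a bag are touched, their degree parities, and how they are connected so far. The image of each $N_J$ is a clique and so lies in some bag. The job edge of $J$ is chosen at one such bag.

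Replacing the links of $R'$ by spanner paths, and deleting surplus copies of edges in pairs, gives a feasible choice. Hence the optimum is at most $cost(R)+5\eta\,size(R)$.

To undo the contraction, add every component of $F$ that is touched. Each has an even number of vertices of odd degree, so doubling some of its edges makes all degrees even. This adds at most $2\,len(F)\le2\eta\,size(R)$. An Euler tour now gives the required route. ■

### 4.3 Multiple Vital Cores

Lemma 13 also applies to the networks of [12]. Given cores $V_1,\dots,V_q\subseteq V$ and requirements $l_i\in\{1,\dots,k\}$, we seek a shortest multigraph $H$ on $V$ in which each $H[V_i]$ is $l_i$-edge connected. Vital core connectivity is the case $q=2$ and $V_1=V$. The case $k=1$ in the plane is the minimum coloured spanning graph problem, for which Akitaya, Löffler and Tóth [1] asked whether a PTAS exists when $q\ge3$. It does, for every fixed $q$.

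**Theorem 15** *For fixed $q$ and $k$, this problem has a PTAS in metrics of fixed doubling dimension.*

**Proof:** Let $opt$ be the optimal length. For each non-empty $I\subseteq\{1,\dots,q\}$, take the greedy $(1+\eta)$-spanner on $\bigcap_{i\in I}V_i$, and let $\Gamma$ be the union of these spanners. A subset of a core has a spanning tree of length at most $2\,opt$, so $len(\Gamma)=O(opt)$.

Replace each edge of an optimal solution by a shortest path in the spanner for the cores containing both its ends. No cut of any core becomes smaller. Thus $\Gamma$ supports a solution of length at most $(1+\eta)\,opt$, and at most $k$ copies of an edge are needed.

Apply Lemma 13 so that $2^{q+1}k\,len(F)\le\eta\,opt$. Divide each component of $F$ into at most $2^q$ groups, according to the cores in which its vertices lie. Join each group by a path at most twice as long as the component, and buy $k$ copies of this path. These paths cost at most $\eta\,opt$ in total.

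Every cut of a core that divides a group is now satisfied, so we may contract the groups. The resulting graph has bounded treewidth, since each vertex of $\Gamma/F$ is replaced by at most $2^q$ vertices. For fixed $q$ and $k$, feasibility is expressible in monadic second-order logic, with $k$ edge sets recording the multiplicities. A linear objective can be minimized under such a condition in polynomial time on graphs of bounded treewidth [2]. The total length is at most $(1+2\eta)\,opt$. ■

## 5 Extension: Asymmetric Distances

Now let $d$ be non-negative and satisfy the triangle inequality, without being symmetric. Lemma 5 no longer applies, because closing a run may be expensive. A different telescoping argument still gives a constant guarantee. Let $\alpha$ be an approximation guarantee for the asymmetric path TSP with given ends. By [15, 21], $\alpha$ can be taken to be an absolute constant.

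**Theorem 16** *Asymmetric CTSP with the triangle inequality and arbitrary clusters has a $5\alpha$-approximation algorithm, for both cycles and paths.*

**Proof:** We use Algorithm CTSP without making the tables symmetric, and with a new rule at P-nodes. Define the *detour*
$$\sigma(C;u,v)=\max_{z\in C}\ d(u,z)+d(z,v)-d(u,v)\ \ge\ 0.$$
We claim that, for every node $X$ and every admissible order $P$ of $V_X$ from $s$ to $t$,
$$\tau_X(s,t)\le len(P)+(5\alpha-1)\big(len(P)-d(s,t)\big)-2\alpha\,\sigma(V_X;s,t). \tag{9}$$
This holds at the leaves, and at the root it implies the theorem.

*The rule at a P-node.* To find a route from $s$ to $t$, we use the regret distances (see [16])
$$d'(x,y)=d(s,x)+d(x,y)-d(s,y).$$
They are non-negative and satisfy the triangle inequality. For the $i$th child, put $\tau'_i(x,y)=d(s,x)+\tau_i(x,y)-d(s,y)$. These changes lower the cost of every route from $s$ to $t$ by exactly $d(s,t)$.

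Try every choice of one *special* child and of a pair of ends for it. For each other child, fix the pair $(a_i,b_i)$ minimizing $\tau'_i(a,b)+(\alpha-1)d'(a,b)$. Treat $s$ and $t$ as two further nodes, with pairs $(s,s)$ and $(t,t)$. The costs
$$c(i,j)=d'(b_i,a_j)+d'(a_j,b_j)$$
satisfy the triangle inequality. Order the children by an $\alpha$-approximate Hamiltonian path from $s$ to $t$ for these costs, and keep the cheapest route found.

*Analysis.* Let $R$ be the route defined by $P$. Let $P_i$ be the order that $P$ induces on the $i$th child, with ends $u_i,v_i$ and detour $\sigma_i$. Let $\Lambda'$ be the $d'$-length of the links of $R$, and put
$$Y=\Lambda'+\sum_i d'(u_i,v_i)=len(P)-d(s,t)-\sum_i\big(len(P_i)-d(u_i,v_i)\big).$$
Let child $i^*$ contain a point attaining $\sigma(V_X;s,t)$. Inserting this point into the walk $u_1,v_1,u_2,v_2,\dots$ shows that
$$\sigma(V_X;s,t)\le Y+\sigma_{i^*}. \tag{10}$$

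Consider the trial in which $i^*$ is special and has the pair $(u_{i^*},v_{i^*})$. For any point $z$ of child $i$,
$$d'(u_i,z)+d'(z,v_i)\le d'(u_i,v_i)+\sigma_i.$$
Both terms on the left are non-negative, so each of $d'(u_i,a_i)$ and $d'(b_i,v_i)$ is at most the right side. Taking the children in the order of $R$ therefore gives a path of $c$-cost at most
$$\Lambda'+\sum_i d'(a_i,b_i)+2\sum_{i\ne i^*}\big(d'(u_i,v_i)+\sigma_i\big).$$

The modified cost of the route found equals the $c$-cost of its path plus $\sum_i\big(\tau'_i(a_i,b_i)-d'(a_i,b_i)\big)$. By the choice of the pairs, it is at most
$$\sum_i\big(\tau'_i(u_i,v_i)+(\alpha-1)d'(u_i,v_i)\big)+\alpha\Lambda'+2\alpha\sum_{i\ne i^*}\big(d'(u_i,v_i)+\sigma_i\big).$$
Returning to the original costs, we obtain
$$\tau_X(s,t)\le cost(R)+(3\alpha-1)Y+2\alpha\sum_{i\ne i^*}\sigma_i.$$
This also holds at a Q-node, where the route found is optimal.

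Finally, summing (9) over the children gives
$$cost(R)\le len(P)+(5\alpha-1)\big(len(P)-d(s,t)-Y\big)-2\alpha\sum_i\sigma_i.$$
The last two inequalities, together with (10), prove (9). ■

## 6 Conclusion

We have shown that arbitrary nesting and overlap of clusters can be reduced to a single level of tabulated clusters, with an arbitrarily small loss. This lowers the guarantee for metric CTSP from 4 to below 1.9, and gives a PTAS in metrics of fixed doubling dimension. Under asymmetric distances, arbitrary clusters cost at most a factor of 5 over the path TSP. The running times obtained from Section 2 are polynomial, but their exponents are very large, and we have not tried to reduce them.

We have not reached the guarantee of $3/2$ that Christofides' algorithm gives without clusters. By Theorem 7, a circuit algorithm with overhead $1/2$ would give $3/2+\varepsilon$ for every family of clusters. Algorithm T already has overhead $1/2$ on the links, so the remaining gap lies in the choice of where each cluster is entered and left.
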